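# How Growth Exponents Add Across Classes in a Self-Adaptive Method for Bilevel Split Variational Inequalities on Bounded Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extragradient method of Alakoya, Moutari, Mewomo and Adeniran for multi-space bilevel split variational inequalities gives each user class its own self-adaptive step size. Its analysis requires Lipschitz costs, whereas traffic costs grow like powers. This paper asks whether classes that are stable separately remain stable together. Consider solvable problems with bounded feasible sets and pseudomonotone costs of growth degrees $p_i$, subject to the usual weak lower semicontinuity condition. Suppose that the step-size increments are zero, or summable relative to the step size. Then strong convergence holds for all such problems if and only if $\sum_i(p_i-1)\le 1$. If classes of a common degree $p$ share step sizes along a directed graph, the exact condition is $p\le 1+1/w$, where $w$ is a width of the graph. When all degrees lie in $(1,2)$, the first threshold is sharp even for pure power-law costs on disjoint road networks. There, an arbitrarily weak linear coupling in the planner's operator can cause doubly exponential divergence.

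**Keywords:** Bilevel split inverse problems, variational inequalities, self-adaptive step sizes, non-Lipschitz operators, traffic equilibrium.

## 1. INTRODUCTION

### 1.1. Background.

In a multi-class traffic model, each class of travellers has its own costs, and a planner selects among the flows that are in equilibrium for every class. Alakoya, Moutari, Mewomo and Adeniran [1] formalise this as the *Multi-Space Bilevel Split Variational Inequality Problem* (MSBSVIP). In their algorithm, every class takes a Tseng step in its own space. The results are averaged, and the planner applies a vanishing correction. Each class learns its step size from the cost differences it has observed, without a line search.

The analysis in [1] assumes globally Lipschitz costs. The experiments use Bureau of Public Roads (BPR) costs, which grow like a power of the flow. Bounded feasible sets do not close this gap, because the iterates leave those sets.

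The presence of several classes raises a further issue. A class whose step is too long pushes the iterate outwards and then shortens its own step. The other classes need not learn anything from this, and may repeat the mistake at the new, larger scale. Can classes that are stable separately destabilise one another? If so, how much communication prevents it?

### 1.2. Literature Review.

Split variational inequalities were introduced by Censor, Gibali and Reich [2]. The method of [1] combines Tseng's step [15], Yamada's hybrid steepest descent [17], and the step-size rule of Yang and Liu [18] with the summable increments of Liu and Yang [9]. Its convergence theorem [1, Theorem 4.8], for Lipschitz costs, is the closest earlier result.

For a single monotone operator, global Lipschitz continuity can be avoided by changing the method. Backtracking is used by Khobotov [7], Tseng [15], and Shen and Kılınç-Karzan [13]. Malitsky [10] and Ou, Themelis and Latafat [11] design other iterations that need no line search. Extragradient step sizes for generalised smoothness conditions are developed in [3, 4, 6], and Greenberg and Loizou [6] apply theirs to BPR costs.

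These works do not concern the interaction of classes that adapt separate step sizes. The author knows of no earlier threshold for that interaction.

### 1.3. Contribution of this Paper.

The first three results concern solvable pseudomonotone problems with bounded feasible sets (Assumption B) and relatively summable increments (condition (R)).

1. A growth index $\Theta$ is attached to the degrees $p_i$ and to a graph along which step sizes are shared. The iterates converge strongly whenever $\Theta\le1$ (Theorem 4.5).
2. Without sharing, which is the algorithm of [1], convergence for all problems holds exactly when $\sum_i(p_i-1)\le1$ (Theorem 5.1).
3. For a common degree and any directed graph, the critical degree is exactly $1+1/w$, where $w$ is the width of the graph (Theorem 5.1).
4. If $1<p_i<2$ and $\sum_i(p_i-1)>1$, the algorithm of [1] can diverge for BPR costs on disjoint networks, provided that the planner's weights decay at most exponentially (Theorem 6.1).

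Sections 2 and 3 contain the preliminaries and the formulation. Section 4 proves convergence and constructs counterexamples. Section 5 derives the exact thresholds, Section 6 treats BPR networks, and Section 7 concludes.

## 2. TOOL BOX

All spaces are real Hilbert spaces. For a nonempty closed convex set $C$, the metric projection is $P_C$, and
$$VI(C,A)=\{x\in C:\langle Ax,c-x\rangle\ge0\ \ \forall c\in C\}.$$
Write $t_+=\max\{t,0\}$.

**Definition 2.1.** An operator $A:H\to H$

- (i) is *pseudomonotone* if $\langle Ay,x-y\rangle\ge0$ implies $\langle Ax,x-y\rangle\ge0$ for all $x,y\in H$;
- (ii) has *degree* $p\ge1$ if, for some $L>0$,
$$\|Ax-Ay\|\le L(1+\|x\|+\|y\|)^{p-1}\|x-y\|\qquad\forall x,y\in H;$$
- (iii) satisfies *condition* (W) on $C$ if $\|Ay\|\le\liminf\|Ay_n\|$ whenever $y_n\in C$ and $y_n\rightharpoonup y$.

The degree is an upper bound on growth, and degree 1 means Lipschitz continuity. Condition (W) is the form in which [1, (4.1)] is used. It holds for every continuous operator in finite dimension.

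**Lemma 2.2.** [17] *Let $F$ be $K$-Lipschitz and $\delta$-strongly monotone, let $0<\mu<2\delta/K^2$, and put $\gamma=1-\sqrt{1-\mu(2\delta-\mu K^2)}\in(0,1]$. Then $I-\alpha\mu F$ is $(1-\alpha\gamma)$-Lipschitz for $\alpha\in[0,1]$.*

**Lemma 2.3.** [12] *Let $a_m\ge0$ and $a_{m+1}\le(1-t_m)a_m+t_mb_m$, where $t_m\in(0,1)$ and $\sum t_m=\infty$. Suppose that $\limsup b_{m_k}\le0$ along every subsequence with $\liminf(a_{m_k+1}-a_{m_k})\ge0$. Then $a_m\to0$.*

The next lemma is standard; compare [5, 16] and [1, Lemma 4.7].

**Lemma 2.4.** *Let $A$ be continuous and pseudomonotone, and satisfy (W) on $C$. Suppose that $y_n\in C$, $y_n\rightharpoonup y$, and $\liminf\langle Ay_n,c-y_n\rangle\ge0$ for every $c\in C$. Then $y\in VI(C,A)$.*

*Proof.* The point $y$ lies in $C$, and the claim is clear if $Ay=0$. Otherwise $\|Ay_n\|$ is eventually bounded away from zero. For $c\in C$, put
$$c_n=c+\langle Ay_n,y_n-c\rangle_+\,Ay_n/\|Ay_n\|^2 .$$
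Then $c_n\to c$ and $\langle Ay_n,c_n-y_n\rangle\ge0$. Hence $\langle Ac_n,c_n-y_n\rangle\ge0$, and in the limit $\langle Ac,c-y\rangle\ge0$. Replace $c$ by $y+t(c-y)$, divide by $t$, and let $t\downarrow0$. $\square$

## 3. PROBLEM FORMULATION

### 3.1. The MSBSVIP.

The elements of $[N]=\{0,1,\dots,N\}$ are called *classes*. For $i\in[N]$, let $C_i\subset H_i$ be nonempty, closed and convex, let $A_i,F_i:H_i\to H_i$, and let $T_i:H\to H_i$ be bounded and linear. Here $H_0=H$, $T_0=I$ and $F_0=F$. Put
$$S_i=VI(C_i,A_i),\qquad \Psi=\bigcap_{i\in[N]}T_i^{-1}S_i .$$
The MSBSVIP asks for $x^*\in\Psi$ such that
$$\langle Fx^*,x-x^*\rangle\ge0\quad\forall x\in\Psi,\qquad \langle F_iT_ix^*,z-T_ix^*\rangle\ge0\quad\forall z\in S_i,\ \ 1\le i\le N.\tag{3.1}$$

**Remark 3.1.** Strong monotonicity of $F$ gives uniqueness. Existence is asserted in [1, Theorem 4.8], but has to be assumed. For example, (3.1) has no solution when $N=1$, $T_1=I$, $C_0=C_1=[0,1]$, $A_0=A_1=0$, $Fx=2x$ and $F_1x=2(x-1)$.

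### 3.2. Sharing Graphs and the Growth Index.

Each class $i$ receives step sizes from a set $\mathcal N_i\subset[N]$ containing $i$. The *sharing graph* has an arc $j\to i$ whenever $j\in\mathcal N_i$. Let $d(j,i)$ be the directed distance from $j$ to $i$, with $d(i,i)=0$, and $d(j,i)=\infty$ if there is no path.

**Definition 3.2.** A sequence of classes $i_1,\dots,i_n$ is *scattered* if
$$d(i_a,i_b)>b-a\qquad\text{whenever }a<b.$$
The *width* $w(I)$ of $I\subset[N]$ is the greatest length of a scattered sequence in $I$, with $w(\emptyset)=0$. Given degrees $p_i$, put $\theta_i=p_i-1$. The *growth index* is
$$\Theta=\int_0^\infty w(\{i:\theta_i>t\})\,dt.\tag{3.2}$$

The classes of a scattered sequence can act at consecutive iterations without any of them hearing from an earlier one. Their actions are concurrent in the sense of Lamport [8]. The terms of such a sequence are distinct, so $w(I)\le|I|$.

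**Remark 3.3.** Three cases will be used.

- Without sharing, $w(I)=|I|$ and $\Theta=\sum_i\theta_i$.
- If the graph is a disjoint union of complete graphs on groups $I_1,\dots,I_n$, then $w(I)$ counts the groups that meet $I$. Hence $\Theta=\sum_l\max_{i\in I_l}\theta_i$.
- If all degrees equal $p$, then $\Theta=(p-1)\,w([N])$.

## 4. ALGORITHM AND CONVERGENCE ANALYSIS

Throughout, $F_i$ is $K_i$-Lipschitz and $\delta_i$-strongly monotone.

**Assumption A** (parameters). For each $i\in[N]$:

- (A1) $0<k^i<1$, $0\le k_m^i\to0$, $\lambda_0^i>0$, $0<\mu^i<2\delta_i/K_i^2$, $\eta^i>0$ and $\eta^i\|T_i\|^2<1$.
- (A2) $\alpha_m\in(0,1)$, $\alpha_m\to0$, $\sum\alpha_m=\infty$, $\beta_m^i\ge\beta_*>0$ and $\sum_i\beta_m^i=1$.
- (A3) $0\le\phi_m^i\le\phi_m$ for a fixed summable sequence $\{\phi_m\}$. The increment $\phi_m^i$ may depend on the current step size $\lambda_m^i$.

**Assumption B** (problem).

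- (B1) Each $A_i$ is pseudomonotone, has degree $p_i$, and satisfies (W) on $C_i$.
- (B2) The MSBSVIP has a solution $x^*$.
- (B3) $C_i$ is bounded whenever $p_i>1$.

The convergence theorem also requires relatively summable increments:
$$\phi_m^i\le\epsilon_m\lambda_m^i,\qquad\text{where }\epsilon_m\ge0\text{ and }\textstyle\sum\epsilon_m<\infty.\tag{R}$$
This holds when $\phi_m^i=0$. Proposition 4.9 shows that it cannot be dropped.

**Algorithm 4.1.**

**Initialization:** Take $x_0\in H$.

**Iterative Steps:** For $m\ge0$ and $i\in[N]$:

**Step 1.** $v_m^i=(I-\alpha_m\mu^iF_i)T_ix_m$.

**Step 2.** $y_m^i=P_{C_i}(v_m^i-\lambda_m^iA_iv_m^i)$.

**Step 3.** $z_m^i=y_m^i-\lambda_m^i(A_iy_m^i-A_iv_m^i)$, and
$$\Lambda_m^i=\frac{\|A_iv_m^i-A_iy_m^i\|}{\|v_m^i-y_m^i\|},\qquad \lambda_{m+1}^i=\min_{j\in\mathcal N_i}\ \min\Big\{\frac{k^j+k_m^j}{\Lambda_m^j},\ \lambda_m^j+\phi_m^j\Big\}.$$
Here $\Lambda_m^i=0$ if $v_m^i=y_m^i$, and a positive number divided by zero is $+\infty$.

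**Step 4.** $u_m=\sum_i\beta_m^i\big(x_m+\eta^iT_i^*(z_m^i-T_ix_m)\big)$.

**Step 5.** $x_{m+1}=(I-\alpha_m\mu^0F)u_m$.

When $\mathcal N_i=\{i\}$ for all $i$, this is exactly Algorithm 4.1 of [1].

### 4.1. Convergence Analysis.

Put $\tau_m^i=\lambda_m^i\Lambda_m^i$. Class $i$ *overshoots* at iteration $m$ if $\tau_m^i>1$. Let $\gamma^i$ be the constant of Lemma 2.2 for $F_i$ and $\mu^i$, and write $\gamma=\gamma^0$. Set
$$\Upsilon_m=\|x_m-x^*\|^2,\qquad E_m=\sum_i\beta_m^i\eta^i\big((\tau_m^i)^2-1\big)\|v_m^i-y_m^i\|^2 .$$
The first two lemmas follow the analysis of [1], with the global Lipschitz constant removed.

**Lemma 4.2.** *Under Assumption A, (B1) and (B2), there is a constant $M_0\ge0$ such that*
$$\Upsilon_{m+1}\le(1-\alpha_m\gamma)(\Upsilon_m+E_m)+\alpha_m\gamma\min\{M_0^2,\Xi_m\},\tag{4.1}$$
*where*
$$\Xi_m=\frac2\gamma\Big[\mu^0\langle Fx^*,x^*-x_{m+1}\rangle+(1-\alpha_m\gamma)\sum_i\beta_m^i\eta^i\mu^i\langle F_iT_ix^*,T_ix^*-v_m^i\rangle\Big].$$

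*Proof.* Fix $i$ and $m$, suppress them in $v,y,z,\lambda,\tau$, and put $q=T_ix^*$. The projection inequality in Step 2 reads
$$\lambda\langle A_iy,c-y\rangle\ge\langle v-z,c-y\rangle\qquad\forall c\in C_i.\tag{4.2}$$
Pseudomonotonicity gives $\langle A_iy,q-y\rangle\le0$, so $\langle v-z,y-q\rangle\ge0$. Since $\|z-y\|=\tau\|v-y\|$, expanding this inner product yields
$$\|z-q\|^2\le\|v-q\|^2+(\tau^2-1)\|v-y\|^2.\tag{4.3}$$
Since $\eta^i\|T_i\|^2<1$,
$$\begin{aligned}\|x_m+\eta^iT_i^*(z-T_ix_m)-x^*\|^2&\le\Upsilon_m+\eta^i\|z-T_ix_m\|^2+2\eta^i\langle T_ix_m-q,z-T_ix_m\rangle\\&=\Upsilon_m+\eta^i\big(\|z-q\|^2-\|T_ix_m-q\|^2\big).\end{aligned}$$
Convexity of the squared norm and (4.3) now give
$$\|u_m-x^*\|^2\le\Upsilon_m+E_m+\sum_i\beta_m^i\eta^i\big(\|v_m^i-T_ix^*\|^2-\|T_ix_m-T_ix^*\|^2\big).\tag{4.4}$$

Put $c_i=\mu^i\|F_iq\|/\gamma^i$. By Lemma 2.2,
$$\|v-q\|\le(1-\alpha_m\gamma^i)\|T_ix_m-q\|+\alpha_m\gamma^ic_i.\tag{4.5}$$
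Squaring (4.5) by convexity gives the first bound below. The inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$, with $a+b=v-q$ and $b=-\alpha_m\mu^iF_iq$, gives the second:
$$\|v-q\|^2\le(1-\alpha_m\gamma^i)\|T_ix_m-q\|^2+\alpha_m\min\big\{\gamma^ic_i^2,\ 2\mu^i\langle F_iq,q-v\rangle\big\}.$$
In the same way,
$$\Upsilon_{m+1}\le(1-\alpha_m\gamma)\|u_m-x^*\|^2+\alpha_m\min\big\{\gamma c_0^2,\ 2\mu^0\langle Fx^*,x^*-x_{m+1}\rangle\big\}.$$
Combining these two estimates with (4.4) proves (4.1). $\square$

**Lemma 4.3.** *Under Assumption A, (B1) and (B2), if $\{x_m\}$ is bounded, then $x_m\to x^*$ strongly.*

*Proof.* The step sizes are bounded above by (A3). Hence $\{v_m^i\}$ and $\{y_m^i\}$ are bounded, and $\Lambda_m^i\le\bar\Lambda$ for some $\bar\Lambda>0$. By induction,
$$\lambda_m^i\ge\min_j\min\{\lambda_0^j,k^j/\bar\Lambda\}>0.$$
Since $\lambda_{m+1}^i\le\lambda_m^i+\phi_m$, each sequence $\{\lambda_m^i\}$ has a positive limit. Therefore
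$$\tau_m^i\le(k^i+k_m^i)\lambda_m^i/\lambda_{m+1}^i\to k^i<1.\tag{4.6}$$
Thus $E_m\le-c\sum_i\|v_m^i-y_m^i\|^2$ for some $c>0$ and all large $m$.

Consider a subsequence along which $\liminf(\Upsilon_{m+1}-\Upsilon_m)\ge0$. Along it, (4.1) forces $v_m^i-y_m^i\to0$. It follows that $z_m^i-v_m^i$, $v_m^i-T_ix_m$ and $x_{m+1}-x_m$ also tend to zero.

Let $\bar x$ be a weak cluster point of this subsequence. Along a further subsequence, $y_m^i\rightharpoonup T_i\bar x$ for every $i$. By (4.2) and Lemma 2.4, $T_i\bar x\in S_i$, so $\bar x\in\Psi$. By (3.1), each inner product in $\Xi_m$ has nonpositive upper limit along the original subsequence. Their coefficients are nonnegative and bounded, so Lemma 2.3 gives $\Upsilon_m\to0$. $\square$

The next lemma is the main step. Each overshoot uses up an interval of logarithmic step sizes, and the width limits how often the same point can be used.

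**Lemma 4.4.** *Under Assumptions A and B and condition (R), if $\Theta\le1$, then only finitely many overshoots occur and $\{x_m\}$ is bounded.*

*Proof.* Choose $\bar k<1$ and $m_0$ such that $k^i+k_m^i\le\bar k$ for all $i$ and all $m\ge m_0$. An overshoot of class $i$ at such an iteration gives $\lambda_{m+1}^i\le\bar k\lambda_m^i$. By (R), infinitely many overshoots would force $\lambda_m^i\to0$. This is impossible for a Lipschitz class, which can overshoot only when its step size exceeds a fixed positive number. After increasing $m_0$, only classes with $p_i>1$ overshoot at iterations $m\ge m_0$.

*Growth of the iterates.* Let
$$R_m=\max\Big\{M,\ \max_{l\le m}\|x_l-x^*\|\Big\},$$
where $M\ge\max\{2,M_0\}$. If $p_i>1$, then (4.5) gives
$$\|v_m^i-y_m^i\|\le\|T_i\|R_m+c_i+\operatorname{diam}C_i .$$
Since $\eta^i\|T_i\|^2<1$, the constants $M$ and $M_1$ can be fixed so that, for all these classes and all $m$,
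$$\eta^i\|v_m^i-y_m^i\|^2\le R_m^2,\qquad \Lambda_m^i\le M_1R_m^{\theta_i}.\tag{4.7}$$
Put $\tau_m=\max\{1,\max_i\tau_m^i\}$. For $m\ge m_0$, (4.7) gives $E_m\le(\tau_m^2-1)R_m^2$. Hence, by (4.1),
$$R_{m+1}\le\tau_mR_m.\tag{4.8}$$

*The intervals.* Define
$$\ell_m^i=-\log\lambda_m^i+\sum_{l<m}\epsilon_l .$$
Step 3 and (R) imply
$$\ell_{m+1}^i\ge\ell_m^j\qquad(j\in\mathcal N_i).\tag{4.9}$$
Let $\mathcal O=\{m\ge m_0:\tau_m>1\}$ and $\chi=\log(1/\bar k)>0$. For $m\in\mathcal O$, choose a class $i(m)$ with $\tau_m^{i(m)}=\tau_m$, and set
$$J_m=\big[\ell_m^{i(m)},\ \ell_m^{i(m)}+\log\tau_m+\chi\big).$$
The right endpoint equals $\log\Lambda_m^{i(m)}+\chi+\sum_{l<m}\epsilon_l$. By (4.7) and (4.9), there is $D>0$ such that
$$J_m\subset\big[-D,\ D+\theta_{i(m)}\log R_m\big)\qquad(m\in\mathcal O).\tag{4.10}$$

*Their overlap.* If $d(i(m),i)\le1$, then $\lambda_{m+1}^i\le\bar k\lambda_m^{i(m)}/\tau_m$, so $\ell_{m+1}^i\ge\sup J_m$. By (4.9), this bound persists and travels along one arc per iteration. Thus, for $m<m'$ in $\mathcal O$,
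$$d(i(m),i(m'))\le m'-m\quad\Longrightarrow\quad J_m\cap J_{m'}=\emptyset .$$
Suppose that $J_{m_1},\dots,J_{m_s}$ have a common point, where $m_1<\dots<m_s$. Then
$$d(i(m_a),i(m_b))>m_b-m_a\ge b-a\qquad(a<b),$$
so $i(m_1),\dots,i(m_s)$ is scattered.

Fix $n>m_0$, and let $\mathcal O_n=\{m\in\mathcal O:m<n\}$. Every point lies in at most $N+1$ of the intervals $J_m$, $m\in\mathcal O_n$. By (4.10), a point $t>D$ lies in at most
$$w\big(\{i:\theta_i>(t-D)/\log R_n\}\big)$$
of them. Integrating in $t$ and using (4.8) gives
$$\log R_n-\log R_{m_0}+\chi\,|\mathcal O_n|\ \le\sum_{m\in\mathcal O_n}|J_m|\ \le\ 2D(N+1)+\Theta\log R_n .$$
Since $\Theta\le1$, the numbers $|\mathcal O_n|$ are bounded. Hence $\mathcal O$ is finite, and (4.8) shows that $\{R_m\}$ is eventually constant. $\square$

**Theorem 4.5.** *Suppose that Assumptions A and B and condition (R) hold, and that $\Theta\le1$. Then, for every $x_0\in H$, the sequence generated by Algorithm 4.1 converges strongly to the solution of the MSBSVIP.*

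*Proof.* Apply Lemma 4.4 and then Lemma 4.3. $\square$

**Remark 4.6.** A rejection test in the spirit of backtracking [7, 15] removes the restriction on the degrees. Replace $z_m^i$ by $v_m^i$ whenever $\tau_m^i>1$. Then (4.3) and (4.1) hold with $\min\{\tau_m^i,1\}$ in place of $\tau_m^i$, so $\{x_m\}$ is bounded. The proof of (4.6) shows that rejections eventually stop, and the rest of the proof of Lemma 4.3 applies. This modified method needs neither (B3) nor (R).

### 4.2. Sharpness.

In this subsection,
$$H_i=\mathbb R,\qquad T_i=I,\qquad C_i=[0,1],\qquad F_i=2I,\qquad\mu^i=\tfrac14.\tag{4.11}$$
The graph and the remaining parameters are arbitrary, subject to Assumption A. All classes have the same point $v_m=(1-\alpha_m/2)x_m$. Steps 4 and 5 give
$$v_{m+1}=e_mv_m+\sum_ie_m^iz_m^i,\tag{4.12}$$
where
$$e_m=\Big(1-\frac{\alpha_{m+1}}2\Big)\Big(1-\sum_i\beta_m^i\eta^i\Big),\qquad e_m^i=\Big(1-\frac{\alpha_{m+1}}2\Big)\Big(1-\frac{\alpha_m}2\Big)\beta_m^i\eta^i .$$
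These coefficients are nonnegative, have sum at most 1, and satisfy $e_m^i\ge e_*:=\frac14\beta_*\min_i\eta^i$. Put
$$\kappa=\sup_{i,m}(k^i+k_m^i),\qquad c_*=e_*\min_ik^i<1,\qquad\lambda_*=\min_i\lambda_0^i .$$

**Lemma 4.7.** *Let $i(0),i(1),\dots$ be any sequence of classes. Let $V_0=2$ and $V_{m+1}=g_mV_m$, where $g_m\ge\kappa+2$. There are continuous nondecreasing functions $A_i$, vanishing on $(-\infty,1]$, and a point $x_0$ such that $v_m=V_m$ for all $m$. With $\lambda_m:=\lambda_m^{i(m)}$, they have the following properties.*

- *(a) $A_i$ increases only on the intervals $[V_m/2,V_m]$ with $i(m)=i$. It is affine on each such interval, with $A_iV_m\le V_{m+1}/(e_*\lambda_m)$ and slope at most $2g_m/(e_*\lambda_m)$.*
- *(b) $\lambda_m$ is at least the minimum of $\lambda_*$ and the numbers $c_*\lambda_l/g_l$ with $l<m$ and $d(i(l),i(m))\le m-l$.*

*Proof.* Put $V_{-1}=1$ and choose $x_0$ so that $v_0=2$. Suppose that the functions have been defined on $(-\infty,V_{m-1}]$ and that the first $m$ iterations produce $v_m=V_m$. Let $P^i=A_iV_{m-1}$. Then
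$$\lambda_m^iP^i\le\kappa V_{m-1}.\tag{4.13}$$
This is trivial if $P^i=0$. Otherwise it follows from Step 3, since $\Lambda_{m-1}^i\ge P^i/V_{m-1}$.

For $i\ne i(m)$, extend $A_i$ as a constant up to $V_m$. By (4.13),
$$z_m^i=y_m^i+\lambda_m^iP^i\in[0,V_m].$$
By (4.12), there is a number $Z_m\in[V_{m+1}-V_m,\ V_{m+1}/e_*]$ such that $z_m^{i(m)}=Z_m$ gives $v_{m+1}=V_{m+1}$.

For $i=i(m)$, keep $A_i$ constant up to $V_m/2$, and extend it affinely so that $A_iV_m=Z_m/\lambda_m$. It remains nondecreasing by (4.13). Since $Z_m\ge V_m$, Steps 2 and 3 give $y_m^i=0$ and $z_m^i=Z_m$. Later extensions alter no value used so far. This completes the construction and proves (a).

For (b), consider a class $j$ at iteration $n$. If $j$ is not among $i(0),\dots,i(n)$, then $\Lambda_n^j=0$. Otherwise let $l\le n$ be the last index with $i(l)=j$. Then $V_n-y_n^j\ge V_l$, and so
$$\frac{k^j+k_n^j}{\Lambda_n^j}\ge\frac{k^jV_l}{A_jV_l}\ge\frac{c_*\lambda_l}{g_l}.$$
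Unrolling Step 3 shows that $\lambda_m^i$ is at least the minimum of $\lambda_*$ and these quotients over all $(j,n)$ with $n<m$ and $d(j,i)\le m-n$. Since $l\le n$, (b) follows. $\square$

Every problem produced by Lemma 4.7 is monotone and has the solution $x^*=0$. Nevertheless, $x_m\to\infty$.

**Theorem 4.8.** *Let $i_1,\dots,i_n$ be a scattered sequence with all $\theta_{i_a}>0$. Suppose that $\theta_{i_a}\le\theta_{i_b}$ whenever $d(i_a,i_b)<\infty$, and that $\Sigma:=\sum_a\theta_{i_a}>1$. Then, in the setting (4.11), there are monotone operators $A_i$ of degrees $p_i$, satisfying Assumption B, and a starting point for which $x_m\to\infty$.*

*Proof.* Divide the iterations into rounds $j=0,1,\dots$ of length $n$. For $m=jn+a-1$ with $1\le a\le n$, put
$$i(m)=i_a,\qquad g_m=G^{(j+1)\theta_{i_a}},$$
where $G>1$ is so large that all $g_m\ge\kappa+2$. Apply Lemma 4.7. For $m$ in round $j$ and $\theta=\theta_{i(m)}$, the claim is that
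$$\lambda_m\ge\lambda_*c_*^{\,j}\,G^{-\theta j(j+1)/2}.\tag{4.14}$$

Because the sequence is scattered, every index $l$ occurring in Lemma 4.7(b) belongs to an earlier round $j'<j$. Moreover, $\theta':=\theta_{i(l)}\le\theta$ by hypothesis. By induction,
$$c_*\lambda_l/g_l\ge\lambda_*c_*^{\,j'+1}G^{-\theta'(j'+1)(j'+2)/2}\ge\lambda_*c_*^{\,j}G^{-\theta j(j+1)/2}.$$
This proves (4.14).

The slope of $A_{i(m)}$ on $[V_m/2,V_m]$ is therefore $O\big(c_*^{-j}G^{\theta(j+1)(j+2)/2}\big)$. On the other hand, $V_m\ge G^{\Sigma j(j+1)/2}$. Since $\Sigma>1$, the slope is $O(V_m^\theta)$. Thus each $A_{i_a}$ has degree $p_{i_a}$. The other operators are zero. $\square$

**Proposition 4.9.** *Consider the setting (4.11) with $N\ge2$ and no sharing. Suppose that $\phi_m^i\ge c(m+1)^{-s}$ for some $c,s>0$. Then Algorithm 4.1 diverges on a solvable monotone problem whose operators have degree $p$ for every $p>1$.*

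*Proof.* Apply Lemma 4.7 with $i(m)=m\bmod3$ and $g_m=G^{m+1}$, where $G\ge\max\{\kappa+2,\,1+1/c_*\}$. For $m\ge3$ and $i=i(m)$, part (a) gives
$$\frac{k^i}{\Lambda_{m-1}^i}\ge\frac{k^i(V_{m-1}-1)}{A_iV_{m-3}}\ge c_*\lambda_{m-3}\frac{V_{m-1}-1}{V_{m-2}}\ge\lambda_{m-3}.$$
Hence $\lambda_m\ge\min\{\lambda_{m-3},\phi_{m-1}^i\}$, and so $\lambda_m\ge c'(m+1)^{-s}$ for some $c'>0$. The slopes are $O(G^m(m+1)^s)$, while $V_m=2G^{m(m+1)/2}$. They are therefore $O(V_m^\theta)$ for every $\theta>0$. $\square$

## 5. APPLICATIONS

### 5.1. Exact Thresholds.

Fix a sharing graph. Call the degrees $(p_i)$ *safe* if Algorithm 4.1 converges strongly, from every starting point, whenever Assumptions A and B and condition (R) hold.

**Theorem 5.1.**

- *(i) Without sharing, the degrees are safe if and only if $\sum_{i\in[N]}(p_i-1)\le1$.*
- *(ii) For disjoint complete groups $I_1,\dots,I_n$, they are safe if and only if $\sum_l\max_{i\in I_l}(p_i-1)\le1$.*
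- *(iii) For an arbitrary directed graph, a common degree $p$ is safe if and only if $p\le1+1/w([N])$.*

*Proof.* Sufficiency follows from Theorem 4.5 and Remark 3.3. For necessity in (ii), choose a class of largest degree in each group, and discard those of degree 1. The chosen classes are at infinite distance from one another, so Theorem 4.8 applies. Part (i) is the case of singleton groups. For (iii), apply Theorem 4.8 to a longest scattered sequence. $\square$

For example, without sharing, one quadratic class is safe alongside any number of Lipschitz classes. Two quadratic classes are not.

### 5.2. Distributed Bilevel Split Variational Inequality Problem.

The distributed problem of [1, Section 5] places the spaces along a chain, each linked to the next by a bounded linear operator. It is a special case of the MSBSVIP and contains the examples (4.11). Theorem 5.1 therefore gives its exact thresholds too. For $n\ge3$ spaces of a common degree, they are as follows.

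| Sharing of step sizes | Width | Largest safe degree |
|---|---|---|
| None | $n$ | $1+1/n$ |
| One way along the chain | $n$ | $1+1/n$ |
| Both ways along the chain | $\lceil n/2\rceil$ | $1+1/\lceil n/2\rceil$ |
| Both ways along a star | $2$ | $3/2$ |
| Complete | $1$ | $2$ |

For the one-way chain, list the classes against the direction of the arcs. On the two-way chain, the terms of a scattered sequence are pairwise nonadjacent, and taking every second class attains the bound. The last two rows follow from $d(i_1,i_s)\ge s$ for a scattered sequence of length $s\ge2$; two leaves attain the bound for the star.

In particular, passing step sizes in only one direction along the chain does not improve the threshold.

## 6. MULTI-CLASS TRAFFIC NETWORKS

The operators of Lemma 4.7 are built to fit a prescribed orbit. This section shows that the threshold of Theorem 5.1(i) is also sharp for ordinary power laws of degrees in $(1,2)$.

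### 6.1. Setting.

Each class $i=1,\dots,N$ sends unit demand over its own $Q$ identical parallel roads. Each of these roads has the normalised BPR cost $1+t_+^{p_i}$ at flow $t$.

Thus $H=\mathbb R^{NQ}$, the operator $T_i$ is restriction to the $i$-th block of $Q$ coordinates, $C_i$ is the unit simplex, and
$$(A_iv)(a)=1+v(a)_+^{p_i}.$$
For class 0, let $C_0=\prod_{i=1}^NC_i$ and $A_0=0$. Number all roads cyclically modulo $NQ$, and put
$$(Fx)(a)=2x(a)-\zeta\,x(a-1),\qquad F_i=2I\quad(i\ge1),\qquad\mu^i=\tfrac14,$$
where $0\le\zeta\le\frac14$. One may take $\delta_0=7/4$ and $K_0=9/4$. There is no sharing of step sizes.

Each $S_i$ with $i\ge1$ consists of the uniform flow alone. Hence the uniform flow solves the MSBSVIP for every $\zeta$, and Assumption B holds.

**Theorem 6.1.** *Let $1<p_i<2$ for $i=1,\dots,N$, and suppose that $\sum_{i=1}^N(p_i-1)>1$. There is a number $Q$, depending only on the degrees, with the following properties under Assumption A.*

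- *(i) If $\zeta=0$ and (R) holds, then Algorithm 4.1 converges from every starting point.*
- *(ii) Let $0<\zeta\le\frac14$, and suppose that $\alpha_m\ge e^{-c(m+1)}$ for some $c>0$. Let $x_0$ have value $V$ on the first road and $0$ elsewhere. Then there is $\rho>1$ such that, for all sufficiently large $V$,*
$$\|x_m\|\ge\exp(\rho^m)\qquad\forall m\ge0.$$

Part (ii) allows all increments satisfying (A3), including zero. It also covers the schedules $\alpha_m=\alpha_0/(m+1)$ and $\phi_m^i=(m+1)^{-2}$ of [1]. The starting point is infeasible, which the algorithm permits.

In the divergent run, a front of excess flow travels around the ring. Each class amplifies the front until its step size has almost adjusted. By the time the front returns, the other classes have enlarged it so much that this step size is again too long.

The proof passes to logarithms and replaces sums by maxima, a device known as ultradiscretisation [14].

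### 6.2. The Logarithmic Dynamics.

A *state* is a nonnegative vector $Y=(X,h)\in\mathbb R^{NQ}\times\mathbb R^N$. Writing $a\in i$ when road $a$ belongs to class $i$, define $\Phi(X,h)=(X^+,h^+)$ by
$$\begin{aligned}U(a)&=X(a)+\theta_i\,(X(a)-h_i)_+\qquad(a\in i),\\ X^+(a)&=\max\{U(a),U(a-1)\},\\ h_i^+&=\max\Big\{h_i,\ \max_{a\in i}X(a)\Big\}.\end{aligned}$$
The map $\Phi$ is Lipschitz and positively homogeneous.

Let $\bar\lambda=\max_i\lambda_0^i+\sum_m\phi_m$, which bounds all step sizes. For the run in Theorem 6.1(ii), put
$$X_m(a)=\log\big(x_m(a)+1+\bar\lambda\big),\qquad s_m^i=\max_{a\in i}X_m(a),\qquad h_m^i=\max_{l<m}s_l^i,$$
with $h_0^i=0$. Let $Y_m=(X_m,h_m)$.

**Lemma 6.2.** *Under the hypotheses of Theorem 6.1(ii), each $Y_m$ is a state, and*
$$\|Y_{m+1}-\Phi(Y_m)\|_\infty\le D(m+1),$$
*where $D$ does not depend on $m$ or $V$.*

*Proof.* The symbol $\asymp$ denotes equality up to positive factors independent of $m$ and $V$. For $a\in i$,
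$$z_m^i(a)=y_m^i(a)+\lambda_m^i\big(v_m^i(a)_+^{p_i}-y_m^i(a)^{p_i}\big),\qquad v_m^i(a)=(1-\alpha_m/2)\,x_m(a),$$
and $y_m^i(a),z_m^0(a)\in[0,1]$. The number $u_m(a)$ is a convex combination of $x_m(a)$, $z_m^0(a)$ and $z_m^i(a)$, with all three weights bounded away from zero. Moreover,
$$x_{m+1}(a)=(1-\alpha_m/2)\,u_m(a)+(\alpha_m\zeta/4)\,u_m(a-1).$$
By induction, all coordinates of $x_m$ and $u_m$ are at least $-\bar\lambda$. Hence $Y_m$ is a state.

Put $\xi_m=x_m+1+\bar\lambda$ and $\tilde u_m=u_m+1+\bar\lambda$, coordinatewise. The preceding formulas give
$$\tilde u_m(a)\asymp\xi_m(a)+\lambda_m^i\xi_m(a)^{p_i},\qquad\xi_{m+1}(a)\asymp\tilde u_m(a)+\alpha_m\tilde u_m(a-1).\tag{6.1}$$
In particular,
$$X_{m+1}(a)\ge X_m(a)-O(1),\tag{6.2}$$
and therefore $h_{m+1}^i\le s_m^i+O(m)$.

The quotient $\Lambda_m^i$ is always $O(e^{\theta_is_m^i})$. Once $s_m^i$ exceeds a fixed constant, the largest coordinate of $v_m^i$ gives the matching lower bound. Step 3 and $\lambda_m^i\le\bar\lambda$ thus yield a constant $D_1$ with
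$$D_1^{-1}e^{-\theta_ih_{m+1}^i}\le\lambda_{m+1}^i\le D_1e^{-\theta_is_m^i}.$$
Consequently, $\log\lambda_m^i=-\theta_ih_m^i+O(m+1)$. Also $\log\alpha_m=O(m+1)$. Taking logarithms in (6.1) proves the estimate for the $X$-coordinates. The recursion for $h$ is exact. $\square$

Let $\Sigma=\sum_{i=1}^N\theta_i>1$. Since each $\theta_i<1$, necessarily $N\ge2$. Choose $\sigma$, then $\nu$, and then $Q\ge2$, so that for $i=1,\dots,N$,
$$1<\sigma<\Sigma,\qquad0<\nu<\theta_i\Big(1-\frac\sigma\Sigma\Big),\qquad\sigma(1-\theta_i^Q)>1,\qquad\frac{\theta_i^{Q+1}}{1-\theta_i}<\nu.\tag{6.3}$$

Call the first road of class 1 the *front*, and let $r=r(Y)$ be the value of $X$ there. Let $b_i$ be the maximum of $h_i$ and the values $X(a)$ over all roads of class $i$ other than the front. Put
$$\Pi_i=h_i+\frac{b_i-h_i}{1-\theta_i}.$$
Then $h_i\le b_i\le\Pi_i$. For every road $a\in i$ other than the front,
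$$U(a)\le b_i+\theta_i(b_i-h_i)\le\Pi_i.\tag{6.4}$$

Let $\mathcal K_1$ be the closed cone of states satisfying
$$\Pi_i\le b_{i+1}\quad(1\le i<N),\qquad\Pi_N\le(1+\nu)r,\qquad\sum_{i=1}^N\theta_i\Pi_i\le\sigma r.\tag{6.5}$$
Define $\mathcal K_j$ in the same way, with the front at the first road of class $j$ and the classes listed cyclically from $j$.

**Lemma 6.3.** *If $Y\in\mathcal K_1$ and $r(Y)>0$, then $\Phi^{NQ}(Y)$ satisfies all the inequalities (6.5) strictly, and $r(\Phi^{NQ}Y)>(1+\nu)\,r(Y)$.*

*Proof.* Consider the first $Q$ applications of $\Phi$. Unadorned symbols refer to the initial state $Y$. Put $\theta=\theta_1$ and $\Delta=r-h_1$.

By (6.5), $\Pi_1\le\dots\le\Pi_N$, and hence $\Pi_1\le\sigma r/\Sigma<r$. Thus $(1-\sigma/\Sigma)r\le\Delta\le r$. Define
$$f_{-1}=h_1,\qquad f_0=r,\qquad f_t=r+(\theta+\dots+\theta^t)\Delta\quad(t\ge1).$$
Then $f_{t+1}=f_t+\theta(f_t-f_{t-1})$. By (6.3),
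$$\Pi_N\le(1+\nu)r<f_1.\tag{6.6}$$

*Classes away from the front.* The *inflow* to a class is the value of $U$ on the road preceding its first road. Suppose that a class $i\ge2$ has current values $h,b,\Pi$ and inflow at most $b$. After one step,
$$h^+=b,\qquad b\le b^+\le b+\theta_i(b-h),\qquad\Pi^+\le b+\frac{\theta_i(b-h)}{1-\theta_i}=\Pi.\tag{6.7}$$
If its first road is omitted when computing $b^+$, then (6.7) holds for any inflow.

*Motion of the front.* The following statements hold after $t$ steps, for $0\le t\le Q-1$.

1. In class 1, the $h$-coordinate is $f_{t-1}$ and $X(t+1)=f_t$. Earlier roads have values at most $f_t$, and later roads have values at most $\Pi_1$.
2. In each class $i\ge2$, the quantity $b_i$ has not decreased and $\Pi_i$ has not increased.

Both statements hold for $t=0$. Suppose that they hold at time $t$. In class 1, $U(t+1)=f_{t+1}$, and $U\le f_{t+1}$ on earlier roads. On later roads, $U\le\Pi_1$. For $t=0$ this is (6.4), and for $t\ge1$ it holds because $f_{t-1}\ge r>\Pi_1$. The inflow to class 1 is at most $\Pi_N<f_1$. If $t\le Q-2$, this proves statement 1 at time $t+1$.

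By (6.4) and statement 2, the inflow to each class $i\ge3$ is at most $\Pi_{i-1}\le b_i$. If $t\le Q-2$, the inflow to class 2 is at most $\Pi_1\le b_2$. Thus (6.7) proves statement 2 at time $t+1$.

At the last step, $t=Q-1$, the first road of class 2 takes the value $f_Q$, by (6.6). Regard it as the new front, and denote the new quantities by primes. Then (6.7) gives $\Pi_i'\le\Pi_i$ and $b_i'\ge b_i$ for all $i\ge2$. Furthermore,
$$r'=b_1'=f_Q,\qquad h_1'=f_{Q-1},\qquad\Pi_1'=h_1+\frac{\Delta}{1-\theta}=r'+\frac{\theta^{Q+1}\Delta}{1-\theta}.$$

*The cone inequalities.* For $2\le i<N$, the inequality $\Pi_i'\le b_{i+1}'$ persists, and remains strict if it was strict. By (6.3) and (6.6),
$$\Pi_N'<f_1\le b_1',\qquad\Pi_1'<(1+\nu)r'.$$
Since $\Pi_1\ge h_1$,
$$\sum_i\theta_i\Pi_i'\le\sigma r+\frac{\theta\Delta}{1-\theta}<\sigma r+\sigma\,\frac{\theta(1-\theta^Q)\Delta}{1-\theta}=\sigma r'.$$
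Thus $\Phi^Q(Y)\in\mathcal K_2$ and $r'>(1+\nu)r$.

Repeat the argument for classes $2,\dots,N$. Each repetition drops the first inequality of the chain in (6.5) and appends a strict one. It also makes the last two inequalities of (6.5) strict. After $N$ repetitions, the state is back in $\mathcal K_1$ and all inequalities are strict. $\square$

### 6.3. Proof of Theorem 6.1.

(i) If $\zeta=0$, the $N$ blocks evolve independently. The $i$-th block follows Algorithm 4.1 on $\mathbb R^Q$, with class 0, class $i$, and trivial data $T_j=0$, $C_j=\{0\}$, $A_j=0$ for the other classes. Its growth index is $p_i-1<1$, so Theorem 4.5 applies.

(ii) On $\mathcal K_1$, every coordinate is at most $(1+\nu)r$. Hence $\{Y\in\mathcal K_1:r(Y)=1\}$ is compact. By Lemma 6.3, continuity and homogeneity, there is $\omega>0$ with the following property. If $Y\in\mathcal K_1$ and a state $Y'$ satisfies
$$\|Y'-\Phi^{NQ}(Y)\|_\infty\le\omega\,r(Y),$$
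then $Y'\in\mathcal K_1$ and $r(Y')\ge(1+\nu)r(Y)$.

Put $r_0=\log(V+1+\bar\lambda)$. Replace $Y_0$ by the state with value $r_0$ at the front and zero elsewhere. This state lies in $\mathcal K_1$, and the change is bounded independently of $V$. Lemma 6.2 and the Lipschitz continuity of $\Phi$ give
$$\|Y_{(j+1)NQ}-\Phi^{NQ}(Y_{jNQ})\|_\infty\le D_2(j+1),$$
with $D_2$ independent of $j$ and $V$.

Take $V$ so large that $D_2(j+1)\le\omega(1+\nu)^jr_0$ for all $j\ge0$. By induction,
$$Y_{jNQ}\in\mathcal K_1,\qquad r(Y_{jNQ})\ge(1+\nu)^jr_0 .$$
Let $\rho=(1+\nu)^{1/(NQ)}$. By (6.2),
$$X_m(1)\ge\frac{r_0}{1+\nu}\,\rho^m-O(1)$$
for all $m$. For sufficiently large $V$, this gives $\|x_m\|\ge\exp(\rho^m)$. $\square$

## 7. CONCLUSION

For solvable problems with bounded feasible sets and relatively summable increments, the stability of the method of [1] cannot be checked class by class. The exponents $p_i-1$ add, and the critical sum is exactly 1. For a common degree, sharing step sizes replaces the number of classes by the width of the sharing graph. The instability also occurs for BPR costs of degrees in $(1,2)$, even when the planner's vanishing correction is the only link between the classes.

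These are worst-case statements, and they do not imply that the particular runs reported in [1] diverge. They do show that degree 4, used in those experiments, is not safe for any sharing graph. The rejection test of Remark 4.6 restores convergence for lower-level costs of every degree.

For unequal degrees on a general graph, $\Theta\le1$ has been proved only to be sufficient. The exact threshold in that case remains open.

## REFERENCES

[1] T. O. Alakoya, S. Moutari, O. T. Mewomo, J. O. Adeniran, *Bilevel split inverse problems: theory and applications to multi-class traffic equilibrium*, Research Square (2026), DOI: 10.21203/rs.3.rs-9761773/v1.

[2] Y. Censor, A. Gibali, S. Reich, *Algorithms for the split variational inequality problem*, Numer. Algorithms, 59 (2012), 301–323.

[3] S. Choudhury, N. Loizou, *Extragradient method for $(L_0,L_1)$-Lipschitz root-finding problems*, arXiv:2510.22421.

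[4] Z. Chu, H. Liu, Y. Huang, *Parameter-free adaptive extragradient methods for generalized-smooth variational inequalities*, arXiv:2610.14839.

[5] R. W. Cottle, J. C. Yao, *Pseudo-monotone complementarity problems in Hilbert space*, J. Optim. Theory Appl., 75 (1992), 281–295.

[6] E. Greenberg, N. Loizou, *Extragradient and past extragradient methods for $(L_0,L_1)$-Lipschitz variational inequalities*, arXiv:2610.16886.

[7] E. N. Khobotov, *Modification of the extra-gradient method for solving variational inequalities and certain optimization problems*, USSR Comput. Math. Math. Phys., 27 (1987), 120–127.

[8] L. Lamport, *Time, clocks, and the ordering of events in a distributed system*, Comm. ACM, 21 (1978), 558–565.

[9] H. Liu, J. Yang, *Weak convergence of iterative methods for solving quasimonotone variational inequalities*, Comput. Optim. Appl., 77 (2020), 491–508.

[10] Y. Malitsky, *Golden ratio algorithms for variational inequalities*, Math. Program., 184 (2020), 383–410.

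[11] H. Ou, A. Themelis, P. Latafat, *An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity*, arXiv:2609.15936.

[12] S. Saejung, P. Yotkaew, *Approximation of zeros of inverse strongly monotone operators in Banach spaces*, Nonlinear Anal., 75 (2012), 742–750.

[13] L. Shen, F. Kılınç-Karzan, *Parameter-free non-ergodic extragradient algorithms for solving monotone variational inequalities*, arXiv:2604.07662.

[14] T. Tokihiro, D. Takahashi, J. Matsukidaira, J. Satsuma, *From soliton equations to integrable cellular automata through a limiting procedure*, Phys. Rev. Lett., 76 (1996), 3247–3250.

[15] P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim., 38 (2000), 431–446.

[16] P. T. Vuong, *On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities*, J. Optim. Theory Appl., 176 (2018), 399–409.

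[17] I. Yamada, *The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings*, Stud. Comput. Math., 8 (2001), 473–504.

[18] J. Yang, H. Liu, *Strong convergence result for solving monotone variational inequalities in Hilbert space*, Numer. Algorithms, 80 (2019), 741–752.
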